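# A short proof of Repp's theorem on the windowed measurement of a transfer function and a noise spectrum

Claude

*Autonomous unpublished manuscript*

## Overview

The noise-loading method (*Rauschklirrmessverfahren*) estimates the transfer function of a disturbed system and the spectrum of the disturbance from the same data. Repp [1] showed that it can be run with a frequency-selective window without falsifying the transfer function or the total noise power, and he constructed such windows. We give a short proof of both halves of this result.

Input and output are assumed to be jointly stationary with mean zero, the input periodic, and the records independent. The estimate of the transfer function is then consistent. It is unbiased if the input spectrum has constant modulus, or if noise and input are independent at the measured frequency and a reciprocal moment of the input is finite. The spectral estimates are unbiased and consistent if noise and input are independent at that frequency and its negative. Normality is needed only for their variances.

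Repp's three requirements on the window have a solution in closed form, which is verified in a few lines without spectral factorisation. His own windows have more structure: they are minimum-phase and contain only low harmonics. We obtain them from one partition of unity and one exponential, and we bound their stop band from both sides.

## 1 Introduction

A physical system is usually described by its best linear approximation together with an error process, which collects nonlinear distortion and external noise. If the error spectrum has a large dynamic range, a rectangular window lets its strong parts mask its weak parts. A better window must suppress this leakage. It must also keep the lines of a periodic excitation apart and give all noise frequencies the same total weight.

### 1.1 The random processes of the system

Fix an integer $M\ge2$ and put $\omega_\mu=2\pi\mu/M$, with $\mu$ taken modulo $M$. The input $v(k)$ and output $y(k)$ are complex processes with mean zero. All their second moments and cross moments, with or without conjugation, are finite and invariant under time shifts. The input has period $M$, and

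$$V_\mu=\sum_{k=0}^{M-1}v(k)e^{-j\omega_\mu k}$$

satisfies $\mathrm E|V_\mu|^2>0$. A measurement consists of $L$ independent records, each distributed like $(v,y)$. This is the setting of [1].

### 1.2 Structure of the paper and earlier work

Section 2 splits the system into a linear model and an error. Since [1] has no numbered theorems, Section 2.3 then collects its main conclusions into one statement.

Sections 3 and 4 treat the measurement. Its unwindowed form goes back to Schüßler and Dong [3] and to Schüßler and Heinle [4]. The windowed estimators and the requirements on the window are Repp's. His sequel [2] builds on [1] to cover, among other things, cyclostationary noise. Our tools are standard in frequency-domain regression [5]: orthogonal projection, the law of large numbers and Isserlis' formula [6].

Section 5 constructs the windows. The closed-form window uses the smooth orthogonal projections of Coifman and Meyer [7, 8]. For Repp's windows we keep his definition of the squared modulus as a sum of shifted spectra, and his separation of the zeros on the unit circle. The exponential that factors the remainder is Szegő's [9]. Repp uses the same cepstral idea, after Boite and Leich [10], to compute a factor whose existence he has already shown by sorting zeros. Here one step gives both the existence and the formula.

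The regular $M$-band scaling filters [11] are close relatives of Repp's windows. They have multiple zeros at the $\omega_\mu\neq0$, where his windows have equidistant simple zeros.

### 1.3 Conventions

We write $j$ for the imaginary unit, and $^*$, $^{\mathsf T}$, $^{\mathsf H}$ for conjugate, transpose and conjugate transpose. A bold letter denotes the row of the $L$ observed values of a random variable. A *window* is a real, finitely supported sequence $f$, with spectrum $W(\Omega)=\sum_kf(k)e^{-j\Omega k}$. A window supported in $k\ge0$ is *minimum-phase* if $\sum_kf(k)w^k$ has no zero in $|w|<1$.

## 2 The system model

### 2.1 The best linear model

By periodicity,

$$V_\mu e^{j\omega_\mu k}=\sum_{l=0}^{M-1}v(k+l)e^{-j\omega_\mu l}.$$

These $M$ processes are therefore jointly stationary with $y$. It follows that the $V_\mu$ are pairwise orthogonal and that

$$H_\mu=M\,\frac{\mathrm E[y(k)V_\mu^*]\,e^{-j\omega_\mu k}}{\mathrm E|V_\mu|^2}$$

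does not depend on $k$. The orthogonal projection of $y(k)$ on the span of the input is thus

$$x(k)=\frac1M\sum_\mu H_\mu V_\mu e^{j\omega_\mu k}.$$

So the $H_\mu$ are the unique transfer values that minimise the mean square error. The error $n=y-x$ is stationary, has mean zero and is orthogonal to every $V_\mu$.

### 2.2 Noise spectra and windowing

The three requirements of [1, §2.3] are power complementarity, zeros at the excitation frequencies, and decay of a prescribed order $N$:

$$\sum_{\mu}|W(\Omega-\omega_\mu)|^2=M^2\quad\text{for all }\Omega,\tag{W1}$$

$$W(0)=M,\qquad W(\omega_\mu)=0\quad\text{for }\mu\not\equiv0,\tag{W2}$$

$$|W(\Omega)|\le C_N\,M\,|M\sin(\Omega/2)|^{-N}\quad\text{for }2\pi/M\le|\Omega|\le\pi.\tag{W3}$$

The last is informal in [1]. We make it precise by requiring that $C_N$ not depend on $M$.

Let $Y_\mu=\sum_kf(k)y(k)e^{-j\omega_\mu k}$, and define $Z_\mu$ from $n$ in the same way. By (W2), a model with arbitrary transfer values $H'_\nu$ has the windowed output

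$$\frac1M\sum_\nu H'_\nu V_\nu W(\omega_\mu-\omega_\nu)=H'_\mu V_\mu .$$

In particular,

$$Y_\mu=H_\mu V_\mu+Z_\mu,\qquad \mathrm E[Z_\mu V_\mu^*]=0.\tag{2.1}$$

Hence $H_\mu$ is also the unique minimiser of the windowed error $\mathrm E|Y_\mu-H'_\mu V_\mu|^2$.

Let $\Phi$ and $\Psi$ be the spectral measures of $n$, so that $\mathrm E[n(k)n(0)^*]=\int e^{j\Omega k}d\Phi$ and $\mathrm E[n(k)n(0)]=\int e^{j\Omega k}d\Psi$. The quantities to be measured are

$$\Phi_\mu=\frac{\mathrm E|Z_\mu|^2}M=\frac1M\int|W(\omega_\mu-\Omega)|^2d\Phi,\qquad
\Psi_\mu=\frac{\mathrm E[Z_\mu Z_{-\mu}]}M=\frac1M\int|W(\omega_\mu-\Omega)|^2d\Psi .$$

Since $|W|$ is even, (W1) gives

$$\frac1M\sum_\mu\Phi_\mu=\mathrm E|n(k)|^2,\qquad \frac1M\sum_\mu\Psi_\mu=\mathrm E[n(k)^2].\tag{2.2}$$

### 2.3 Summary and statement of the theorem

Let $L\ge3$. Go through the rows $\mathbf V_\mu,\mathbf V_{-\mu}^*$, followed by the standard unit rows, and keep the first two that are linearly independent. Let $P_\mu$ be the orthogonal projector onto the complement of their span. It has rank $d=L-2$ and annihilates $\mathbf V_\mu$ and $\mathbf V_{-\mu}^*$. Moreover $P_{-\mu}=P_\mu^*$. Repp's estimators are

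$$\hat H_\mu=\frac{\mathbf Y_\mu\mathbf V_\mu^{\mathsf H}}{\|\mathbf V_\mu\|^2},\qquad
\hat\Phi_\mu=\frac{\mathbf Y_\mu P_\mu\mathbf Y_\mu^{\mathsf H}}{Md},\qquad
\hat\Psi_\mu=\frac{\mathbf Y_\mu P_\mu\mathbf Y_{-\mu}^{\mathsf T}}{Md},$$

with $\hat H_\mu=0$ if $\mathbf V_\mu=0$. Two further hypotheses from [1] are used where indicated:

- **(I)** The pair $(Z_\mu,Z_{-\mu})$ is independent of the pair $(V_\mu,V_{-\mu})$.
- **(G)** The real and imaginary parts of $Z_\mu$ and $Z_{-\mu}$ are jointly normal.

**Theorem.**

**A (measurement).** *In the setting of Section 1.1, let the window satisfy* (W1) *and* (W2).

1. *Windowing does not change the optimal transfer values, and the total noise power is reproduced as in* (2.2).
2. *As $L\to\infty$, $\hat H_\mu\to H_\mu$ almost surely. The estimator is unbiased if $|V_\mu|$ is constant, or if $Z_\mu$ and $V_\mu$ are independent and $\mathrm E\|\mathbf V_\mu\|^{-1}<\infty$. In the latter case its second moments are given by* (3.1), *provided $\mathrm E\|\mathbf V_\mu\|^{-2}<\infty$.*
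3. *Always $|\hat\Psi_\mu|^2\le\hat\Phi_\mu\hat\Phi_{-\mu}$. Under* (I), *$\hat\Phi_\mu$ and $\hat\Psi_\mu$ are unbiased and consistent. If* (I) *holds for all $\mu$, then $\frac1M\sum_\mu\hat\Phi_\mu$ is unbiased for the total noise power.*
4. *Under* (I) *and* (G), *the variances and covariances of $\hat\Phi_{\pm\mu}$ and $\hat\Psi_\mu$ are given by* (3.3).

**B (window).** *For all $M\ge2$ and $N\ge1$ there is a window satisfying* (W1)–(W3). *With $F=NM$, it can be chosen to have the following further properties.*

1. *It is supported in $0\le k\le F-N$ and is minimum-phase.*
2. *On $0\le k<F$ it is a Fourier sum of period $F$ with harmonics $|\nu|<N$ only. It is given by formula* (5.6), *which involves no iteration or root finding.*
3. *For $2\pi/M\le|\Omega|\le\pi$,*
$$\frac{|\sin(F\Omega/2)|}{|F\sin(\Omega/2)|^N}\le\frac{|W(\Omega)|}M\le(\pi N)^{N-1}\frac{|\sin(F\Omega/2)|}{|F\sin(\Omega/2)|^N}.$$
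4. *For fixed $M$ and $N\to\infty$, $|W(\Omega)|/M$ tends to $1$ for $|\Omega|<\pi/M$ and to $0$ for $\pi/M<|\Omega|\le\pi$.*

Part A1 has been proved above.

## 3 The measurement with a window

### 3.1 The transfer function

We drop the index $\mu$. If $\mathbf V\ne0$, then (2.1) gives

$$\hat H-H=\frac{L^{-1}\mathbf Z\mathbf V^{\mathsf H}}{L^{-1}\|\mathbf V\|^2}.$$

By the strong law of large numbers, the numerator tends to $0$ and the denominator to $\mathrm E|V|^2>0$. If $|V|$ is constant, so is the denominator, and the error has mean zero.

If $Z$ and $V$ are independent, condition on $\mathbf V$. The error is then a fixed linear combination of independent centred variables. Under the stated moment conditions it has mean zero, and

$$\mathrm E|\hat H-H|^2=M\Phi_\mu\,\mathrm E\|\mathbf V\|^{-2},\qquad
\mathrm E(\hat H-H)^2=\mathrm E[Z^2]\;\mathrm E\frac{(\mathbf V\mathbf V^{\mathsf T})^*}{\|\mathbf V\|^4}.\tag{3.1}$$

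This proves A2.

### 3.2 The noise spectra

Put $\xi=(Z_\mu,Z_{-\mu}^*)^{\mathsf T}/\sqrt M$, let $X$ be the $2\times L$ matrix of its samples, and write $P=P_\mu$. Because $P$ annihilates the excitation, (2.1) gives

$$\hat\Sigma:=\frac{XPX^{\mathsf H}}d=\begin{pmatrix}\hat\Phi_\mu&\hat\Psi_\mu\\ \hat\Psi_\mu^*&\hat\Phi_{-\mu}\end{pmatrix},\qquad\text{while}\qquad
\Sigma:=\mathrm E[\xi\xi^{\mathsf H}]=\begin{pmatrix}\Phi_\mu&\Psi_\mu\\ \Psi_\mu^*&\Phi_{-\mu}\end{pmatrix}.$$

The matrix $\hat\Sigma$ is positive semidefinite, which gives the inequality in A3.

Now assume (I) and condition on $\mathbf V_{\pm\mu}$. The columns of $X$ remain independent centred copies of $\xi$. So for every matrix $A$ determined by $\mathbf V_{\pm\mu}$,

$$\mathrm E[XAX^{\mathsf H}\mid\mathbf V_{\pm\mu}]=(\operatorname{tr}A)\,\Sigma.\tag{3.2}$$

With $A=P$ this shows that $\hat\Sigma$ is unbiased, even conditionally. For consistency write

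$$\hat\Sigma=\frac{XX^{\mathsf H}}d-\frac{X(I-P)X^{\mathsf H}}d .$$

The first term tends to $\Sigma$ by the law of large numbers. The second is positive semidefinite, and by (3.2) its expected trace is $(L-d)\operatorname{tr}\Sigma/d\to0$. Hence $\hat\Sigma\to\Sigma$ in probability. Together with (2.2), this proves A3.

### 3.3 Variances and covariances

Assume (I) and (G). Write $\operatorname{cov}(S,T)=\mathrm E[ST]-\mathrm ES\,\mathrm ET$, without conjugation. This covers the variances too, since $\hat\Sigma_{ab}^*=\hat\Sigma_{ba}$. Put $\Gamma=\mathrm E[\xi\xi^{\mathsf T}]$. Isserlis' formula, proved in the Appendix, gives

$$\operatorname{cov}(X_{ai}X_{bk}^*,\,X_{pl}X_{qm}^*)=1_{i=m,\,k=l}\;\Sigma_{aq}\Sigma_{pb}+1_{i=l,\,k=m}\;\Gamma_{ap}\Gamma_{bq}^* .$$

Multiplying by $P_{ik}P_{lm}/d^2$ and summing gives the covariance conditional on $\mathbf V_{\pm\mu}$. The conditional mean is constant and $\operatorname{tr}P^2=d$, so

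$$\operatorname{cov}(\hat\Sigma_{ab},\hat\Sigma_{pq})=\frac{\Sigma_{aq}\Sigma_{pb}+\tau\,\Gamma_{ap}\Gamma_{bq}^*}{d},\qquad \tau=\frac{\mathrm E\operatorname{tr}(PP^{\mathsf T})}d.\tag{3.3}$$

This proves A4 and completes Part A. ∎

The final variance formulas of [1] are two special cases of (3.3).

- If $2\mu\equiv0$, then $P$ is real and $\tau=1$. Also $\xi_2=\xi_1^*$, so the entries of $\Gamma$ are entries of $\Sigma$.
- At the other frequencies $\Gamma$ measures leakage between $\omega_\mu$ and $-\omega_\mu$. It is neglected in [1], which amounts to taking $\Gamma=0$.

*Estimating the variances.* Put $\rho=2$ if $2\mu\equiv0$, and $\rho=1$ in the case $\Gamma=0$. The three pairings of $\xi_a,\xi_b^*,\xi_p,\xi_q^*$ give

$$t_0=\Sigma_{ab}\Sigma_{pq},\qquad t_1=\Sigma_{aq}\Sigma_{pb},\qquad t_2=\Gamma_{ap}\Gamma_{bq}^*.$$

In either case $t_0,\dots,t_\rho$ are products of two entries of $\Sigma$. Let $\hat t_i$ be the same products formed from $\hat\Sigma$. Applying (3.3) to each pairing gives $\mathrm E\hat t_i=t_i+d^{-1}\sum_{l\ne i}t_l$ for $i\le\rho$. Hence, for $d\ge2$,

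$$\frac{d\,(\hat t_1+\dots+\hat t_\rho)-\rho\,\hat t_0}{(d-1)(d+\rho)}\tag{3.4}$$

is unbiased for (3.3).

Under (I), the conditional unbiasedness of $\hat\Sigma$ also yields unbiased estimates of (3.1). Omit the expectations over $\mathbf V$ and replace $\Phi_\mu$ by $\hat\Phi_\mu$. When $2\mu\equiv0$, replace $\mathrm E[Z^2]$ by $M\hat\Psi_\mu$.

## 4 Real systems and spectral estimation

The variants in Chapters 4 and 5 of [1] need no new argument. For real signals $\mathbf V_{-\mu}^*=\mathbf V_\mu$, so we remove only one row and have $d=L-1$. For spectral estimation without excitation we have $n=y$, $P=I$ and $d=L$. Sections 3.2 and 3.3 apply unchanged. In particular, (3.4) contains all the estimators [1, (3.70), (4.10), (5.4), (5.7)].

The moment calculations were conditional on $\mathbf V_{\pm\mu}$. They therefore also cover a linear system with prescribed test signals and independent, identically distributed, centred noise records. By (3.1), $\hat H_\mu$ is then consistent whenever $\|\mathbf V_\mu\|\to\infty$.

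## 5 The window sequence

Section 5.1 proves the first sentence of Part B, which is all that the measurement requires. Sections 5.2 and 5.3 prove the whole of Part B independently of it.

### 5.1 A window in closed form

Take a smooth real function $\vartheta$ with $\vartheta(t)=0$ for $t\le0$ and $\vartheta(t)+\vartheta(1-t)=\pi$. Then $u=\cos\vartheta-\sin\vartheta$ equals $1$ for $t\le0$ and $-1$ for $t\ge1$. Define

$$\varphi(t)=\frac{u(t-1)-u(t)}2,\qquad f(k)=\varphi\Big(\frac{k+1/2}M\Big).\tag{5.1}$$

With $u_k=u((k+\frac12)/M)$, the only values of $f$ that can be nonzero are

$$f(k)=\frac{1-u_k}2,\qquad f(k+M)=\frac{1+u_k}2\qquad(0\le k<M).$$

These two values add up to $1$, which gives (W2).

From $u^2=1-\sin2\vartheta$ we get $u_k^2+u_{M-1-k}^2=2$, so $\sum_{k=0}^{M-1}u_k^2=M$. Therefore $\sum_kf(k)^2=M$ and $\sum_kf(k)f(k+M)=0$. This gives (W1), whose left side equals $M\sum_le^{-jlM\Omega}\sum_kf(k)f(k+lM)$.

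The $N$-th difference of $f$ has at most $2M+N$ nonzero terms, each bounded by $M^{-N}\max|\varphi^{(N)}|$. Its spectrum has modulus $|2\sin(\Omega/2)|^N|W(\Omega)|$. This gives (W3).

Thus one window of length $2M$ meets the three requirements for every $N$. The function $\varphi$ is the image of the constant $1$ under a Coifman–Meyer projection with opposite polarities at its two ends.

### 5.2 Construction of Repp's windows

Put $F=NM$, $\delta=2\pi/F$ and $s(t)=\sin^2(t/2)$. Let

$$J=\Big\{-\tfrac{N-1}2,\,-\tfrac{N-3}2,\,\dots,\,\tfrac{N-1}2\Big\},$$

and let $\Lambda$ be $J+\mathbb Z$ taken modulo $F$. These sets have $N$ and $F$ elements respectively.

**Step 1: a partition of unity.** For $K>0$, the trigonometric polynomial

$$B(\Omega)=K\prod_{\nu\in\Lambda\setminus J}s(\Omega-\nu\delta)$$

is even and nonnegative, and its degree is less than $F$. The sum of $F$ equally spaced translates of $B$ is therefore constant. Choose $K$ so that

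$$\sum_{m\in\Lambda}B(\Omega-m\delta)=1,\qquad\text{and put}\qquad D(\Omega)=\sum_{m\in J}B(\Omega-m\delta).\tag{5.2}$$

The $M$ blocks $J+\mu N$ tile $\Lambda$, and $\mu N\delta=\omega_\mu$. Hence

$$\sum_\mu D(\Omega-\omega_\mu)=1.\tag{5.3}$$

The $m$-th term of $D$ has a factor $s(\Omega-\nu\delta)$ for each integer $\nu\notin m+J$ modulo $F$. Since $m+J\subset\{1-N,\dots,N-1\}$,

$$D(\Omega)=K\,R(\Omega)\prod_{\nu=N}^{F-N}s(\Omega-\nu\delta),\qquad
R(\Omega)=\sum_{m\in J}\ \prod_{\substack{|\nu|<N\\ \nu\notin m+J}}s(\Omega-\nu\delta).\tag{5.4}$$

Thus $D(\omega_\mu)=0$ for $\mu\not\equiv0$, and then $D(0)=1$ by (5.3). The polynomial $R$ is even and has degree at most $N-1$. It is strictly positive, because its first and last terms have no common zero.

**Step 2: one exponential.** Write $w=e^{-j\Omega}$ and $\log R=\sum_{l\in\mathbb Z}c_{|l|}w^l$. The $c_l$ are real and decay geometrically, since $\log R$ is even and real-analytic. So

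$$Q(w)=\exp\Big(\frac{c_0}2+\sum_{l\ge1}c_lw^l\Big)$$

is holomorphic and zero-free on a disc of radius greater than $1$, and it has real Taylor coefficients.

On the unit circle $Q(w)=R/Q(1/w)$. Here $R$ contains no power of $w$ above $N-1$, and $1/Q(1/w)$ contains no positive power. Hence $Q$ is a polynomial of degree at most $N-1$, with $|Q|^2=R$ on the circle.

**Step 3: the window.** Define $f$ by

$$W(\Omega)=\gamma\,Q(w)\prod_{\nu=N}^{F-N}\big(1-e^{j\nu\delta}w\big).\tag{5.5}$$

By (5.4) we can choose $\gamma>0$ so that $|W|^2=M^2D$. The right side of (5.5) is a real polynomial of degree at most $F-N$ without zeros in $|w|<1$. This is B1, and (5.3) is (W1).

For $|\Omega|<N\delta$, the $\nu$-th factor of the product has argument $(\nu\delta-\Omega-\pi)/2$, and the numbers $\nu\delta$ have mean $\pi$. On this interval, therefore, $W=M\sqrt D\,e^{-j\theta}$ with

$$\theta(\Omega)=\frac{F-2N+1}2\,\Omega+\sum_{l\ge1}c_l\sin l\Omega .$$

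In particular $W(0)=M$, which completes (W2). Finally, $W(\nu\delta)=0$ for $N\le\nu\le F-N$, so the inverse DFT of length $F$ gives B2:

$$f(k)=\frac1N\sum_{|\nu|<N}\sqrt{D(\nu\delta)}\,\cos\big(\nu\delta k-\theta(\nu\delta)\big),\qquad0\le k<F.\tag{5.6}$$

This is Repp's window. Up to a constant, $D$ is the function [1, (6.7)], and a minimum-phase window is determined by $|W|$ and $W(0)=M$.

### 5.3 Stop band and selectivity

**Proof of B3.** The numbers $B(m\delta)$, $m\in J$, are positive and add up to $D(0)=1$. So $D(\Omega)$ is a convex combination of the ratios

$$\frac{B(\Omega-m\delta)}{B(m\delta)}=\frac{s(F\Omega)}{F^2s(\Omega)}\prod_{\substack{\nu\in m+J\\ \nu\ne0}}\frac{s(\nu\delta)}{s(\Omega-\nu\delta)}.\tag{5.7}$$

This identity follows from $\prod_{\nu=0}^{F-1}4s(\Omega-\nu\delta)=4s(F\Omega)$, since both sides tend to $1$ as $\Omega\to0$.

Let $N\delta\le|\Omega|\le\pi$, $\sigma=|\sin(\Omega/2)|$ and $0<|\nu|<N$. The distance of $\Omega-\nu\delta$ from $2\pi\mathbb Z$ lies between $(1-|\nu|/N)|\Omega|$ and $2|\Omega|$. Since the sine is increasing and concave on $[0,\pi/2]$,

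$$\Big(1-\frac{|\nu|}N\Big)\sigma\le\sqrt{s(\Omega-\nu\delta)}\le2\sigma,\qquad \frac2F\le\sqrt{s(\nu\delta)}\le\frac{\pi|\nu|}F .$$

The square root of each of the $N-1$ factors of the product in (5.7) thus lies between

$$\frac1{F\sigma}\qquad\text{and}\qquad\frac{\pi N}{F\sigma}\cdot\frac{|\nu|}{N-|\nu|}.$$

If $m+J=\{i-N+1,\dots,i\}$, the fractions $|\nu|/(N-|\nu|)$ have product $\binom{N-1}i^{-2}\le1$. This proves B3, and with it (W3) for $C_N=\pi^{N-1}/N$.

**Proof of B4.** Put $h=\pi/M=N\delta/2$. Shifting $B$ by $\delta$ changes only one factor, so for $0<t<\pi$,

$$B(t+\delta/2)=r(t)\,B(t-\delta/2),\qquad r(t)=\frac{s(t-h)}{s(t+h)}<1.$$

The function $r$ does not depend on $N$. Fix $0<\varepsilon<h$, and let $\eta<1$ be the maximum of $r$ on $[\varepsilon/2,\varepsilon]$. Step down in steps of $\delta$ from any point of $[\varepsilon,\pi]$, and use $B\le1$ from (5.2). This gives $B\le\eta^{\lfloor\varepsilon/(2\delta)\rfloor}$ on $[\varepsilon,\pi]$.

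This bound applies to every term of $D(\Omega)$ if $h+\varepsilon\le|\Omega|\le\pi$. It applies to every term of $1-D(\Omega)=\sum_{m\in\Lambda\setminus J}B(\Omega-m\delta)$ if $|\Omega|\le h-\varepsilon$. In both cases the sum is at most $F\eta^{\lfloor\varepsilon F/(4\pi)\rfloor}$, which tends to $0$. This completes the proof of the theorem. ∎

### 5.4 A remark and an example

Repp's bilinear transformation serves to speed up the series for $\theta$, and it is justified in the same way as Step 2. For $-1<\beta<1$, the real polynomial

$$\tilde Q(z)=(1+\beta z)^{N-1}\,Q\Big(\frac{z+\beta}{1+\beta z}\Big)$$

is positive at $0$ and has no zero in the closed unit disc. Its modulus on the circle is known from $R$. The sine series formed from the Fourier coefficients of $\log|\tilde Q|^2$ therefore gives the phase of $\tilde Q$, and hence that of $Q$. This is the computation [1, (6.20)–(6.34)].

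For $N=2$ we have $R=1-\cos\delta\cos\Omega$, and $Q$ is a positive multiple of $1-w\tan(\pi/4-\delta/2)$. Then $D(\delta)=\frac12$ and $\theta(\delta)=3\pi/4-\delta$, so (5.6) becomes

$$f(k)=\frac12\Big(1-\cos\frac{\pi(k+1)}M+\sin\frac{\pi(k+1)}M\Big),$$

in agreement with [1, (6.36)]. The window (5.1) is this curve traversed at a smoothly varying speed.

## 6 Summary

The table shows where the proof has become shorter.

| Claim | Argument in [1] | Argument here |
|---|---|---|
| Windowing preserves the model | Comparison of two systems of normal equations | One orthogonal projection |
| Consistency | Variance formulas, with normality for the spectra | Law of large numbers, second moments only |
| Spectral variances and their estimates | Fifteen index classes, characteristic functions, separate formulas for each variant | (3.3) and (3.4) |
| A window with (W1)–(W3) exists | The full construction, with spectral factorisation | The closed form (5.1) |
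| Repp's windows and their coefficients | Autocorrelation times a Dirichlet kernel, sorting of zeros, then a separate derivation of the phase | A tiling and one exponential |

Parts B3 and B4 give exact form to properties that [1] supports by approximations and plots. Its rounding-error estimates, empirical tuning and crest-factor rules, and approximate confidence regions are not theorems there, and no claim is made about them here.

## Appendix: Fourth moments of normal variables

For centred, jointly normal variables $a,b,p,q$, Isserlis' formula [6] states that

$$\mathrm E[abpq]=\mathrm E[ab]\,\mathrm E[pq]+\mathrm E[ap]\,\mathrm E[bq]+\mathrm E[aq]\,\mathrm E[bp].$$

On a real vector space of such variables, both sides are symmetric four-linear forms. They agree when all four arguments coincide, because $\mathrm E[a^4]=3(\mathrm E[a^2])^2$. By polarisation they agree everywhere. Multilinearity extends the identity to complex variables whose real and imaginary parts are jointly normal.
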